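# On a generalized minimax inequality and Sperner's lemma

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the Fakhar–Zafarani version of Ky Fan's minimax inequality. That theorem concerns properly quasimonotone, 0-segmentary closed bifunctions which are transfer lower semicontinuous on polytopes and satisfy a sign condition on segments and a coercivity condition. The proof uses one polytope and one labelled triangulation, and no KKM, fixed point or minimax theorem. The associated existence result for generalized variational inequalities is also recovered.

**Keywords** Minimax inequality · Sperner's lemma · Variational inequality

**Mathematics Subject Classification** 47H04 · 49J35 · 49J40

## 1 Introduction

Many existence results for variational inequalities rest on Fan's minimax inequality [9]. In infinite dimensions its assumptions of compactness and lower semicontinuity are often too strong. Fakhar and Zafarani [7, Theorem 2.1] relaxed both, and applied their theorem to set-valued operators on noncompact sets.

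The aim of this note is to give a simpler proof of that theorem, with no additional hypothesis. Throughout, $K$ is a nonempty convex subset of a real topological vector space $X$, whose dual is $X^*$. Given $f:K\times K\to\mathbb R$, one looks for $\bar y\in K$ such that

$$f(x,\bar y)\le 0\qquad\forall x\in K.$$

Given $T:K\rightrightarrows X^*$, the problem GVI$(K,T)$ asks for $\bar y\in K$ and $\bar y^*\in T(\bar y)$ such that

$$\langle \bar y^*,\bar y-x\rangle\le 0\qquad\forall x\in K.$$

We use the terminology of [7]. A *polytope* is the convex hull of a nonempty finite set. It is compact, being a continuous image of a simplex. For a convex set $C\subseteq K$, the bifunction $f$ is called

- *properly quasimonotone on $C$* if $\min_{x\in A}f(x,y)\le0$ whenever $A\subseteq C$ is finite and $y\in\operatorname{conv}(A)$;
- *transfer l.s.c. on $C$* (in the second variable) if, whenever $x,y\in C$ and $f(x,y)>0$, there is $x'\in C$ with $f(x',\cdot)>0$ on a neighborhood of $y$ in $C$;
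- *0-segmentary closed* if $f(x,y)\le0$ whenever $x,y\in K$ and some net $y_\alpha\to y$ in $K$ satisfies $f(u,y_\alpha)\le0$ for all $\alpha$ and all $u\in[x,y]$.

As in [1], the core of a convex set $B\subseteq K$ is

$$\operatorname{core}_K(B)=\{c\in B:\ ]c,x[\,\cap B\ne\emptyset\ \text{ for every }x\in K\setminus B\}.$$

Brézis, Nirenberg and Stampacchia [2] replaced the closedness assumption in Fan's KKM lemma [8] by a finite-dimensional condition and a condition on closures. Their result was refined by Chowdhury and Tan [4], Ding and Tarafdar [6] and Kalmoun [10]. The proof in [7], the only one known to us for the theorem in full generality, belongs to this line. It solves the problem on every polytope of a compact convex set by Fan's lemma, and then takes a cluster point of the solutions.

We assume instead that there is no solution. Finitely many segments then suffice to witness this, and on their convex hull proper quasimonotonicity supplies a labelling that Sperner's lemma forbids.

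The ingredients have classical sources. The use of the core is due to Blum and Oettli [1] and also appears in [7]. Passing from a finite subcover to a polytope is Browder's device [3]. Here it is applied to segments rather than points, as a finite counterpart of the limit argument of [2,7]. The labelling is of the kind used by Sperner [13] and by Knaster, Kuratowski and Mazurkiewicz [11]. For lower semicontinuous bifunctions, the finite-dimensional step is treated by a fixed point argument in [5, Proposition 3.1]. Sperner's lemma is applied directly to the Gale–Nikaido–Debreu lemma in [12]. What we contribute is the arrangement of these ideas into a direct proof.

Apart from elementary topology, the proof needs only the following finite statement. Its standard counting proof is recalled in the Appendix. Write $\Delta=\{\lambda\in\mathbb R^n:\lambda_i\ge0,\ \sum_i\lambda_i=1\}$, and call the $(n-1)$-simplices of a triangulation of $\Delta$ its *cells*.

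**Lemma 1.1** (Sperner [13]) *If each vertex $\lambda$ of a triangulation of $\Delta$ is labelled by an index $i$ with $\lambda_i>0$, then some cell carries all the labels $1,\dots,n$.*

## 2 Main results

We begin with the minimax inequality and then turn to GVI$(K,T)$. The first statement is [7, Theorem 2.1] with two assumptions omitted: that $X$ is Hausdorff, which is not needed, and that $\operatorname{core}_K(B)\neq\emptyset$, which follows from (v).

**Theorem 2.1** *Let $B\subseteq K$ be nonempty, convex and compact, and let $f:K\times K\to\mathbb R$ satisfy the following conditions:*

(i) *$f$ is properly quasimonotone on $B$ and vanishes on the diagonal of $B\times B$;*

(ii) *$f$ is transfer l.s.c. on every polytope contained in $B$;*

(iii) *$f$ is 0-segmentary closed;*

(iv) *$f(x,y)>0$ and $f(z,y)=0$ imply $f(\cdot,y)>0$ on $]x,z[$;*

(v) *each $y\in B\setminus\operatorname{core}_K(B)$ admits $c\in\operatorname{core}_K(B)$ with $f(c,y)\ge0$.*

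*Then some $\bar y\in B$ satisfies $f(x,\bar y)\le0$ for every $x\in K$.*

*Proof* Say that $x$ *beats* $y$ if $f(x,y)>0$, and that a set beats $y$ if one of its points does. Suppose, for a contradiction, that $K$ beats every point of $B$.

*Step 1: $B$ beats every $y\in B$.* Let $x\in K$ beat $y$; we may assume $x\notin B$. Choose $c\in\operatorname{core}_K(B)$ with $f(c,y)\ge0$, taking $c=y$ if $y$ is in the core and using (v) otherwise. Either $c$ beats $y$, or $f(c,y)=0$ and by (iv) every point of $]x,c[$ does. This segment meets $B$.

*Step 2: one polytope $P\subseteq B$ beats every $y\in B$.* If $x\in B$ beats $y$, then $[x,y]$ beats every point of a neighborhood of $y$ in $K$. Otherwise a net of points not beaten by $[x,y]$ would converge to $y$, contrary to (iii). Finitely many such neighborhoods cover $B$. Let $P$ be the convex hull of the corresponding segments.

*Step 3: the labelling.* In particular, $P$ beats each of its own points. By (ii) and compactness, there are $x_1,\dots,x_n\in P$ and a relatively open cover $V_1,\dots,V_n$ of $P$ such that $x_i$ beats every point of $V_i$. Consider the continuous map

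$$p:\Delta\to P,\qquad p(\lambda)=\sum_{i=1}^n\lambda_ix_i .$$

Triangulate $\Delta$ with mesh smaller than a Lebesgue number of the cover $\{p^{-1}(V_i)\}$, so that $p$ maps each cell into some $V_i$. By (i), applied to $\{x_i:\lambda_i>0\}$, each vertex $\lambda$ can be given a label $i$ such that $\lambda_i>0$ and $x_i$ does not beat $p(\lambda)$. A cell mapped into $V_i$ then has no vertex labelled $i$. So every cell misses a label, contrary to Lemma 1.1. ∎

*Remark 2.1* Since $B$ is compact, the proof in [7] can be shortened by discarding the second half of its Appendix. What remains still passes through the following stages:

- the KKM theorem and Fan's extension of it to infinite families;
- the replacement of the sets $\{y:f(x,y)\le0\}$ by their closures on each polytope, and the removal of these closures;
- the choice of a solution on every polytope;
- a finite intersection argument for the tails of the resulting net.

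The proof above has none of these intermediate results or constructions, and it solves no auxiliary problem. Two finite subcovers and a Lebesgue number lead from the hypotheses to Lemma 1.1, which is where the classical proof of the KKM theorem begins.

We next recover [7, Theorem 2.2]. The choice of $f$ is that of [7]. The semicontinuity lemma of [6] and Kneser's minimax theorem, both quoted there, are replaced by standard direct arguments.

**Theorem 2.2** *Let $X$ be Hausdorff and let $B\subseteq K$ be nonempty, convex and compact. Let $T:K\rightrightarrows X^*$ have nonempty weak\*-compact values, and put*

$$f(x,y)=\min_{y^*\in T(y)}\langle y^*,y-x\rangle .$$

*Assume that $T$ is upper semicontinuous from every polytope in $B$ to $X^*$ with the weak\* topology, and that $f$ satisfies* (iii) *and* (v). *Then some $\bar y\in B$ satisfies $f(x,\bar y)\le0$ for every $x\in K$. If $T(\bar y)$ is convex, then GVI$(K,T)$ is solvable.*

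*Proof* The function $f(\cdot,y)$ is concave and vanishes at $y$, which gives (i) and (iv).

For (ii), let $P\subseteq B$ be a polytope and let $x,y\in P$ satisfy $f(x,y)>0$. The span of $P$ is finite-dimensional and Hausdorff, so $(z^*,z)\mapsto\langle z^*,z-x\rangle$ is jointly continuous on $X^*\times P$. It is positive on the compact set $T(y)\times\{y\}$. Hence it is positive on $W\times V$ for some weak\*-open $W\supseteq T(y)$ and some neighborhood $V$ of $y$ in $P$. By upper semicontinuity we may shrink $V$ so that $T(V)\subseteq W$, and then $f(x,\cdot)>0$ on $V$. Theorem 2.1 now provides $\bar y$.

Suppose that $T(\bar y)$ is convex and that none of its elements solves GVI$(K,T)$ together with $\bar y$. The open sets $\{y^*:\langle y^*,\bar y-x\rangle>0\}$, $x\in K$, then cover $T(\bar y)$. Let $x_1,\dots,x_n$ give a finite subcover. The compact convex set

$$\{(\langle y^*,\bar y-x_i\rangle)_{i=1}^n:\ y^*\in T(\bar y)\}\subseteq\mathbb R^n$$

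misses the nonpositive orthant. Strict separation gives $\lambda\in\Delta$ with $\min_{y^*\in T(\bar y)}\sum_i\lambda_i\langle y^*,\bar y-x_i\rangle>0$. This says that $f(\sum_i\lambda_ix_i,\bar y)>0$, a contradiction. ∎

*Remark 2.2* In the following examples $K=B$, so (v) is vacuous. Also $f(\cdot,y)$ is affine and vanishes at $y$, so (i) and (iv) hold.

(1) Theorem 2.1 contains Brouwer's theorem, so some input like Lemma 1.1 is to be expected in any proof. For a continuous self-map $g$ of a nonempty compact convex set $B\subseteq\mathbb R^d$, take $f(x,y)=\langle y-g(y),y-x\rangle$. The conclusion at $x=g(\bar y)$ reads $\|\bar y-g(\bar y)\|^2\le0$.

(2) Condition (iii), which gives the first cover, cannot be deleted. Use the same formula on the closed unit ball of $\ell^2$ with the weak topology, where $g(y)=(\sqrt{1-\|y\|^2},y_1,y_2,\dots)$ is Kakutani's map. Since $g$ is norm continuous, (ii) holds. Since $g$ has no fixed point, $g(y)$ beats $y$ for every $y$.

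(3) Nor can condition (ii), which gives the second cover, be deleted. On $[-1,1]$ let $f(x,y)=y-x$ for $y\ge0$ and $f(x,y)=x-y$ for $y<0$. Condition (iii) holds at $y\neq0$ by continuity. It holds at $y=0$ because $f(0,y_\alpha)=|y_\alpha|\le0$ forces $y_\alpha=0$. Yet $0$ beats every $y\ne0$, and $-1$ beats $0$.

## Appendix

For completeness, here is the classical proof of Lemma 1.1.

*Proof* Call a cell *complete* if it carries all $n$ labels. We show by induction on $n$ that the number of complete cells is odd. This is clear for $n=1$.

For $n\ge2$, call an $(n-2)$-simplex of the triangulation a *door* if its labels are $1,\dots,n-1$. A complete cell has one door, and every other cell has none or two. A door contained in the boundary of $\Delta$ belongs to one cell, and every other door belongs to two. So the numbers of complete cells and of boundary doors have the same parity.

A boundary door lies in a face $\{\lambda_j=0\}$. The label $j$ does not occur on that face, so $j=n$. The boundary doors are therefore the complete cells of the face $\{\lambda_n=0\}$, and their number is odd by induction. ∎
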